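\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{The Volume Bound Characterizes Mixing Embeddings\\ Of Doubling Trees In Dimension $N\ge 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Krebs (2017) showed by counting nodes that a graph which grows too fast has no mixing embedding in $\Z^N$, i.e., no injection under which the edges have bounded length. We prove that for doubling trees and $N\ge2$ there is no further obstruction: such a tree has a mixing embedding if and only if its balls of radius $r$ contain $O(r^N)$ nodes, uniformly in the center. Its finite subtrees can then be placed in any lattice cube with enough sites. The criterion extends to doubling outerplanar graphs. It fails for series-parallel graphs: for each $N\ge2$ we construct a doubling series-parallel graph of growth $O(r^N/(\log r)^{(N+1)/2})$ which has no mixing embedding in $\Z^N$.
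\end{abstract}

\vspace{1cm}

Exponential inequalities for strong mixing random fields are often stated on the lattice $\Z^N$, e.g., in Valenzuela-Dom\'inguez et al.\ (2017). They carry over to data on a graph if the nodes can be relabeled by lattice sites so that neighbors stay close. Krebs (2017) calls such a relabeling a mixing embedding. His Proposition~1.4 excludes it for graphs which grow faster than $r^N$, and this motivates his separate Bernstein inequality for exponentially growing trees. We ask how far this proposition can be improved.

For $N=1$ the question is the bandwidth problem. Erd\H{o}s conjectured that the volume bound determines the bandwidth up to a constant factor. This is false already for trees, as shown by Chv\'atalov\'a (1980) and by Chung and Seymour (1989); compare the account in Distel et al.\ (2026). Feige (2000) and Vempala (1998) give layouts of arbitrary finite graphs in dimension one and higher which lose a polylogarithmic factor. Graphs of growth rate $\rho$ embed in dimension $O(\rho\log\rho)$, and trees in dimension $O(\rho)$, by Krauthgamer and Lee (2007). Bernshteyn and Yu (2023) obtain bounded edge lengths in dimension $O(\rho)$ for all graphs. Gupta et al.\ (2003) give bi-Lipschitz embeddings of doubling trees in a dimension which depends on the doubling constant. None of these results gives bounded edge lengths in the critical dimension $N=\rho$. There the statement is false for general graphs. The standard example is the Heisenberg group with $N=4$, compare Illingworth et al.\ (2026).

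In this article we show that the volume bound is exact for doubling trees in every dimension $N\ge2$, the critical one included (Theorem~\ref{Characterization}). For a finite doubling tree it determines the optimal edge length up to a factor which depends only on $N$ and the doubling constant, even if no lattice site may be left empty (Theorem~\ref{FiniteTrees}). So the analogue of the conjecture of Erd\H{o}s holds for doubling trees exactly when $N\ge 2$. The characterization remains true for doubling outerplanar graphs, whereas for doubling series-parallel graphs it fails by at least a power of the logarithm (Theorem~\ref{Example}). We do not know whether the doubling assumption on the tree can be removed, or whether the power $(N+1)/2$ in our example is the largest possible.

Section~\ref{Intro} fixes the notation and reduces outerplanar graphs to trees. The embedding is constructed in Section~\ref{Trees} and the counterexample in Section~\ref{SP}. Appendix~\ref{App} states the theorem of Hall in the two forms which we need.

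\section{Introduction}\label{Intro}

All graphs $G=(V,E)$ are connected and locally finite and have at least two nodes. We write $d_G$ for the graph metric, $B_G(v,r)$ for the closed balls and $\|\cdot\|$ for the maximum norm. The next definition agrees with Definition~1.2 of Krebs (2017) by his Lemma~1.3.

\begin{definition}[Mixing embedding]
The dilation of an injection $\Phi:V\to\Z^N$ is $\sup_{(v,w)\in E}\|\Phi(v)-\Phi(w)\|$. A mixing embedding of $G$ in $\Z^N$ is an injection with finite dilation.
\end{definition}

\begin{definition}[Volume constant and doubling]
The volume constant of $G$ in dimension $N$ is
\[
 D_N(G):=\sup\{|B_G(v,r)|/r^N:\ v\in V,\ r\ge1\}.
\]
The graph is $\lambda$-doubling if, for all $r>0$, each ball of radius $2r$ can be covered by $\lambda$ balls of radius $r$. It is doubling if this holds for some $\lambda$.
\end{definition}

A graph has uniform growth of degree $d$ if $|B_G(v,r)|/r^d$ is bounded away from zero and infinity for $v\in V$ and $r\ge1$. Such a graph is doubling, because a ball of radius $3r$ contains only boundedly many disjoint balls of radius $r/2$. The counting argument of Krebs (2017) gives the following bound.

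\begin{proposition}[Volume bound]\label{Volume}
Every injection $V\to\Z^N$ has dilation at least $D_N(G)^{1/N}/3$.
\end{proposition}
\begin{proof}
If the dilation is $\Delta$, then $\Delta\ge1$ and $|B_G(v,r)|\le(2\Delta r+1)^N\le(3\Delta r)^N$ for $r\ge1$.
\end{proof}

Chv\'atalov\'a (1980) constructs an infinite tree with $D_1<\infty$ which has no mixing embedding in $\Z$. Since balls in an infinite graph contain at least $r$ nodes, this tree has uniform growth and is doubling. The restriction $N\ge2$ below is therefore necessary.

The following lemma uses the layering partition, compare Chepoi and Dragan (2000). It applies to outerplanar graphs with $t=3$.

\begin{lemma}\label{Layering}
Let $G$ be $\lambda$-doubling without a $K_{2,t}$ minor. Then there is a $t\lambda^5$-doubling tree $T$ on the same nodes with $d_T\le3d_G$ and $D_N(T)\le3^Nt\,D_N(G)$.
\end{lemma}
\begin{proof}
Fix a node $o$ and call $d_G(o,v)$ the depth of $v$. Two nodes of depth $i$ belong to the same class if they are connected through nodes of depth at least $i$. For a class of depth $i\ge1$, all neighbors of depth $i-1$ lie in one class, its parent. Choose a representative in each class. Join it to the other members of its class and to the representative of the parent. This gives a tree $T$ with $d_T\le3d_G$.

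Let $v$ have depth $i$, let $r\ge1$ be an integer and put $j=\max(i-r,0)$. The nodes of $B_T(v,r)$ have depth at most $j+2r$. They lie in one component $S$ of the subgraph of $G$ on the nodes of depth at least $j$. If $j\le1$, then $B_T(v,r)\subseteq B_G(o,2r+1)$. Otherwise each node of $B_T(v,r)$ is within $G$-distance $2r+1$ of a neighbor of $S$ of depth $j-1$. There are fewer than $t$ such neighbors, because each is adjacent to both connected sets $S$ and $B_G(o,j-2)$.

Thus a $T$-ball of radius $r\ge1$ is covered by $t$ balls of $G$ of radius $3r$, which bounds $D_N(T)$. Consequently a $T$-ball of radius $2r$ is covered by $t\lambda^5$ balls of $G$ of radius $r/3$, and each of these lies in a $T$-ball of radius $r$.
\end{proof}

\section{Mixing embeddings of doubling trees}\label{Trees}

We place the tree scale by scale. At each scale we cut it into pieces, distribute the pieces evenly and reconnect them along grid lines, as in the circuit layouts of Leiserson (1980) and Valiant (1981). The difficulty is that neither the edge length nor the density may grow from one scale to the next. We control the edge length by never moving a connecting segment once it is placed. We control the density by charging all errors to the boundary of a set, an idea from the work of Laczkovich (1992) on uniformly spread sets.

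Let $N\ge2$, let $T=(V,E)$ be a finite $\lambda$-doubling tree and put $D=D_N(T)$. The letter $C$ denotes constants which depend only on $N$ and $\lambda$ and may change from line to line. We regard the edges as unit intervals, so that $T$ is a metric tree with metric $d$ and balls $B(x,r)$. Each node spreads a unit mass uniformly over its half-edges. This defines a measure $\mu$ without atoms. A set is $r$-separated if its points have mutual distances at least $r$. For $r\ge1$,
\begin{equation}\label{Basic}
 \mu(B(x,r))\le D(2r)^N\quad\text{and $r$-separated subsets of $B(x,5r)$ have at most $C$ points.}
\end{equation}
We fix a large even integer $a=a(N,\lambda)$. In the next three lemmas the constants $C$ do not depend on $a$, so we may assume that $\sqrt a$ exceeds all of them. Put
\[
 b:=a^2,\qquad s_k:=b^k,\qquad Q:=b^{2N+2},
\]
and let an integer $K\ge0$ and a number $\Lambda\ge b^{4N+4}D$ be given.

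We work on the torus $(\R/s_K\Z)^N$ with the maximum metric and call its closed balls cubes. The $k$-cells are the sets $s_k(z+[0,1)^N)$, $z\in\Z^N$. Two $k$-cells are neighbors if their closures meet. For a family $\cR$ of $k$-cells, $\cR^+\supseteq\cR$ is the family of all neighbors of its members. Finally, let
\[
 \Gamma_{j,c}:=s_{j-1}\Big(\Z+\frac{2c-1}{2Q}\Big),\qquad 1\le j\le K,\quad 1\le c\le Q.
\]

\begin{definition}[Layout]
A layout of order $k\in\{0,\dots,K\}$ consists of a map $F$ from $T$ to the torus and finitely many disjoint closed segments of $T$, the wires. Each wire has a level $j\in\{k+1,\dots,K\}$ and a color $c\in\{1,\dots,Q\}$. With $W$ the union of the wires, we require:
\begin{enumerate}
\item[(L1)] On each component $U$ of $T\setminus W$ the map $F$ has a constant value $F(U)$. The boundary $\partial U$ is $s_k$-separated and its image lies within $s_k$ of $F(U)$.
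\item[(L2)] A wire of level $j$ and color $c$ has length in $[s_{j-1},2s_j]$. On it, $F$ traverses at constant speed a path of at most $3N+2$ axis-parallel legs with total length in $[2s_j,6Ns_j]$. Every point of this path has at least $N-1$ coordinates in $\Gamma_{j,c}$.
\item[(L3)] The images of two wires of the same level $j$ and the same color are more than $2s_j$ apart.
\item[(L4)] A cube of radius $s_{j-1}$ meets the images of at most $Q/\sqrt a$ wires of level $j$.
\item[(L5)] $\mu\big(F^{-1}(\bigcup\cR)\big)\le\Lambda s_k^N\,|\cR^+|$ for every family $\cR$ of $k$-cells.
\end{enumerate}
\end{definition}

By (L2) the speed on every wire lies in $[1,6Nb]$. Since $N\ge2$, every point in the image of a wire has its first or its second coordinate in $\Gamma_{j,c}$. This prevents wires of many levels from accumulating in one place.

\begin{lemma}\label{Counting}
In a layout of order $k$, let $w(t)$ be the largest number of wires whose images meet one cube of radius $t$. Then
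\begin{equation}\label{EqW}
 w(t)\le2+8Qt/s_k\quad\text{for }t\le s_k,\qquad\text{and}\qquad w(s_k)\le2Q/\sqrt a .
\end{equation}
The points of $W$ which are mapped into a cube of radius $t\le s_k$ can be covered by $Cw(t)$ balls of radius $s_k$.
\end{lemma}
\begin{proof}
The set $\Gamma_{j,c}$ consists of odd multiples of $s_{j-1}/(2Q)$, and the sets of higher levels consist of even multiples. So the sets $\Gamma_{j,c}$ with $j>k$ are pairwise disjoint subsets of $\frac{s_k}{2Q}\Z$, and an interval of length $2t$ meets at most $1+4Qt/s_k$ of them. We apply this to the first two coordinates. By (L3) each pair $(j,c)$ contributes at most one wire, which gives the first bound.

In the same way, a cube of radius $s_k$ meets at most $2+8Q/b$ wires of levels $j>k+1$. Adding (L4) for $j=k+1$ gives the second bound. Finally, a leg passes through the cube at most $C$ times, and each passage corresponds to a segment of $T$ of length at most $2t$.
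\end{proof}

Next we describe how a component is cut.

\begin{lemma}\label{Cutting}
Let $s\ge b$, $s'=s/b$ and $M\ge bDs^N$. Let $U\subseteq T$ be open and connected with $s$-separated boundary. Then $U$ contains at most $C(|\partial U|+\mu(U)/M)$ disjoint closed segments with lengths in $[s',2s]$ such that the following holds. Each component $U'$ of the rest of $U$ has at most $C$ boundary points, these are $s'$-separated, and $U'$ can be assigned one of three types:
\begin{itemize}
\item a piece: $\mu(U')\le M$ and $\partial U'$ consists of endpoints of segments;
\item anchored at $x\in\partial U$: $U'\subseteq B(x,2s)$ and $\partial U'$ consists of $x$ and endpoints of segments;
\item pendant at a point $x$ of a segment: $U'\subseteq B(x,2s)$ and $\partial U'=\{x\}$.
\end{itemize}
Each endpoint of a segment bounds exactly one component which is not pendant. If there is at least one segment, then for each $x\in\partial U$ some point of $\overline U$ has distance at least $s$ from $x$.
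\end{lemma}
\begin{proof}
Extend $\partial U$ to a maximal $s$-separated set $X\subseteq\overline U$. Then every point of $\overline U$ has distance less than $s$ from $X$. Let $H$ be the smallest subtree which contains $X$, and let $\pi:\overline U\to H$ be the nearest point map. We call the points of $X$ and the branch points of $H$ junctions. They divide $H$ into arcs. An arc is shorter than $2s$, because its midpoint has distance less than $s$ from $X$.

If $z$ is a branch point, each component of $H\setminus\{z\}$ contains a point of $X\cap B(z,2s)$. To see this, walk into the component until $X$ or the distance $s$ is reached, and use maximality. So $z$ is the median of three points of $X\cap B(z,2s)$. By \eqref{Basic}, a ball of radius $3s$ contains at most $C$ junctions.

Shorten each arc of length at least $3s'$ by $s'$ at both ends, and call the resulting closed segment a link. The components of $H$ without the links are called blocks. Inside a block, consecutive junctions are less than $3s'$ apart. The bound on the junctions therefore shows that a block has diameter at most $Cs'<s$. Hence it contains at most one point of $X$. It is adjacent to at most $C$ links, since these lead to distinct junctions within distance $3s$.

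Give $S\subseteq H$ the weight $\mu(\pi^{-1}S)$. A block has weight at most $CDs^N\le M$. Root $H$, and repeatedly select a lowest point whose remaining subtree has weight at least $M$ and discard this subtree. We obtain at most $\mu(U)/M$ selected points whose removal leaves only components of weight at most $M$.

Mark each block which contains a selected point or a point of $\partial U$, and each block adjacent to a link which contains a selected point. The blocks and links are the nodes and edges of a finite tree. In this tree, mark also the branch nodes of the subtree spanned by the marked blocks. Then at most $2(|\partial U|+2\mu(U)/M)$ blocks are marked. The segments are the links adjacent to marked blocks.

A component $S$ of $H$ without the segments is either a marked block, or it contains no selected point and is adjacent to at most two segments. In both cases its weight is at most $M$. The set $U\cap\pi^{-1}S$ is a component of the rest of $U$. We declare it anchored at $x$ if $S$ contains a point $x\in\partial U$, in which case $S$ is a block. Otherwise we declare it a piece. All remaining components are mapped by $\pi$ to a single point of a segment and are pendant. The boundaries are $s'$-separated because a link has distance at least $s'$ from all junctions and all other links. The last claim holds because a link exists only if $|X|\ge2$.
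\end{proof}

We come to the main step.

\begin{lemma}\label{Refinement}
If there is a layout of order $k\ge1$, then there is a layout of order $k-1$.
\end{lemma}
\begin{proof}
Put $s=s_k$, $s'=s/b$, $\sigma=s/a$ and $M=\Lambda s^N/b^{2N+1}$. Then
\begin{equation}\label{EqM}
 M\ge bQDs^N\qquad\text{and}\qquad b^NM=\Lambda(s')^N/b .
\end{equation}
We apply Lemma~\ref{Cutting} to each component $U$ of $T\setminus W$. The segments are the new wires and have level $k$. The new map $F'$ agrees with $F$ on the old wires.

\emph{Step 1: the number of new wires.} Call $(x,U)$ an active pair if $x\in\partial U$ and $U$ contains a new wire. For each such pair choose a point of $U$ at distance $s/3$ from $x$. It has distance at least $s/3$ from $\partial U$, because $\partial U$ is $s$-separated. The points chosen for different pairs are therefore $s/3$-separated, whether or not they lie in the same component. By \eqref{Basic} and Lemma~\ref{Counting},
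\begin{equation}\label{EqPairs}
 \text{at most $Cw(t)$ active pairs $(x,U)$ have $F(x)$ in a given cube of radius $t\le s$.}
\end{equation}
Consider the components $U$ with $F(U)$ in a given cube of radius $s$. Their total mass is at most $C\Lambda s^N$ by (L5). By (L1), \eqref{EqPairs} and \eqref{EqW}, the number of new wires and pieces which they contain is at most
\begin{equation}\label{EqNew}
 C\big(1+w(s)+b^{2N+1}\big)\le CQ/\sqrt a .
\end{equation}

\emph{Step 2: placing the pieces.} By (L5) and Proposition~\ref{Hall} there are numbers $g(R,R')\ge0$, indexed by pairs of neighboring $k$-cells, with
\[
 \sum_{R'}g(R,R')=\mu(F^{-1}R),\qquad \sum_Rg(R,R')\le\Lambda s^N.
\]
We send the pieces in $F^{-1}R$ to the neighbors of $R$, passing to the next neighbor as soon as the quota $g(R,R')$ is reached. Then the mass sent from $R$ to $R'$ is at most $g(R,R')+M$. By \eqref{EqNew}, each $R'$ receives at most $Q$ pieces.

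We sort the pieces received by $R'$ by decreasing mass and deal them cyclically to the $b^N$ subcells of $R'$ of side $s'$. Apart from its first piece, a subcell gets at most the average mass. So each subcell gets
\begin{equation}\label{EqDeal}
 \text{at most $2Q/b^N$ pieces, of total mass at most $\Lambda(s')^N+2M$.}
\end{equation}
On a piece, $F'$ is the center of its subcell. On a component anchored at $x$ we put $F'=F(x)$. These values lie within $2s$ of the old value $F(U)$.

\emph{Step 3: placing the new wires.} By \eqref{EqNew} we can color the new wires greedily with $Q$ colors so that two wires in $U_1$ and $U_2$ have different colors whenever $F(U_1)$ and $F(U_2)$ are within $20Ns$ of each other.

Consider a new wire in $U$ of color $c$. Let $p$ and $q$ be the values of $F'$ on the two non-pendant components at its endpoints, and put
\[
 \xi_c:=s'\Big(c+\frac{2c-1}{2Q}\Big),\qquad\text{so that}\qquad \xi_c+\sigma\Z\subseteq\Gamma_{k,c}.
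\]
Let $p_1$ be a point of $\Gamma_{k,c}^N$ nearest to $p$, and $p_2$ a point of $(\xi_c+\sigma\Z)^N$ nearest to $p_1$. Define $q_1,q_2$ in the same way. The path of the wire goes from $p_1$ to $p_2$, then a distance $s$ in the first coordinate direction and back, then to $q_2$ and finally to $q_1$. Between these points it changes one coordinate at a time along a shortest route.

The length of this path is at least $2s$ and at most $2s+4Ns+3N\sigma\le6Ns$, so (L2) holds. The path stays within $8Ns$ of $F(U)$, so (L3) holds. On a component pendant at $x$ we put $F'=F'(x)$. Now $F'$ is defined everywhere, it differs from $F$ by at most $8Ns$, and (L1) holds for the order $k-1$.

\emph{Step 4: proof of (L4) for the level $k$.} Fix a cube of radius $s'$. Suppose first that a new wire meets it between $p_2$ and $q_2$. Then $\xi_c+\sigma\Z$ meets the projection of the cube to the first or the second coordinate. As $\sigma=as'$, this leaves at most $C$ residues for $c$ modulo $a$. By (L3) there are at most $CQ/a$ such wires.

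For every other new wire which meets the cube, $p$ or $q$ lies within $\sigma$ of its center. By \eqref{EqDeal}, at most $Ca^NQ/b^N\le CQ/a$ pieces are placed there. By \eqref{EqPairs} and \eqref{EqW}, at most $Cw(\sigma)\le CQ/a$ anchored components adjacent to a new wire are placed there. Each of these components is adjacent to at most $C$ wires. Altogether the cube meets at most $CQ/a\le Q/\sqrt a$ new wires.

\emph{Step 5: proof of (L5).} If $y\in T$ lies in no piece, then $F'(y)=F'(x)$ for a point $x$ of an old or new wire with $d(x,y)\le2s$. The points of wires which are mapped into a cube of radius $s$ are covered by $CQ$ balls of radius $s$. This follows from Lemma~\ref{Counting} for the old wires and from (L2) and (L3) for the new ones. Hence the points outside the pieces which are mapped into such a cube have mass at most $CQDs^N\le M$.

We compare $F'$ with an assignment which respects the capacity of every cell. Since $\mu$ has no atoms, we can assign each $y\in T$ to a $k$-cell so that exactly the mass $g(R,R')$ of $F^{-1}R$ goes to $R'$, and so that this includes the pieces sent from $R$ to $R'$ up to a mass $M$. By \eqref{EqDeal} we can refine this to an assignment $y\mapsto\psi(y)$ of $(k-1)$-cells in which each cell receives mass at most $\Lambda(s')^N$ and loses at most a further mass $2M$ of its pieces.

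Call $y$ misplaced if $F'(y)\notin\psi(y)$. The cell $\psi(y)$ always lies within $Cs$ of $F'(y)$. By the last two paragraphs,
\begin{equation}\label{EqMis}
 \text{the misplaced $y$ with $F'(y)$ in a given cube of radius $s$ have mass at most $Cb^NM$.}
\end{equation}
Let $\cR$ be a family of $(k-1)$-cells. The points with $\psi(y)\in\cR$ have mass at most $\Lambda(s')^N|\cR|$. Suppose that $F'(y)\in\bigcup\cR$ and $\psi(y)\notin\cR$. Then $y$ is misplaced. On a shortest way from $F'(y)$ to the center of $\psi(y)$ we enter a cell of $\cR^+\setminus\cR$, and this cell lies within $Cs$ of $F'(y)$. We charge $y$ to it. By \eqref{EqMis} and \eqref{EqM}, each cell is charged a mass of at most $Cb^NM\le\Lambda(s')^N$. Adding the two contributions gives (L5).
\end{proof}

The following theorem matches Proposition~\ref{Volume} up to a constant factor.

\begin{theorem}[Optimal embedding of finite doubling trees]\label{FiniteTrees}
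Let $N\ge2$, let $T=(V,E)$ be a finite $\lambda$-doubling tree, and let $m$ be a positive integer with $|V|\le m^N$. Then there is an injection $V\to\{1,\dots,m\}^N$ with dilation at most $C(N,\lambda)\,D_N(T)^{1/N}$.
\end{theorem}
\begin{proof}
If $m^N<b^{4N+4}D$, any injection will do. Otherwise choose $K\ge0$ such that $\Lambda:=(m/s_K)^N$ lies in $[b^{4N+4}D,\,b^{5N+4}D)$. A constant map without wires is a layout of order $K$, because $\mu(T)=|V|\le\Lambda s_K^N$. Lemma~\ref{Refinement} yields a layout of order $0$.

Its wires are disjoint and have length at least one, so a wire which meets an edge contains one of its endpoints. An edge thus consists of at most two parts of wires and one part of a component. By (L1) and (L2), the image of an edge has diameter at most $6Nb+2$.

We enlarge the torus by the factor $\Lambda^{1/N}$, so that it has side $m$ and the $0$-cells have volume $\Lambda$. Put $\Delta=(6Nb+4)\Lambda^{1/N}+1$. For $A\subseteq V$ let $\cR$ be the family of $0$-cells which meet the images of the half-edges at $A$. By (L5), the set $\bigcup\cR^+$ has volume at least $|A|$. So it meets the unit cubes centered at no fewer than $|A|$ sites of $(\Z/m\Z)^N$, and these sites lie within $\Delta$ of $F(A)$.

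By Proposition~\ref{Hall} we can give each node $v$ its own site within $\Delta$ of $F(v)$. Adjacent nodes then have sites at distance at most $3\Delta$. Finally we label the cycle $\Z/m\Z$ by $1,3,5,\dots,6,4,2$ in each coordinate. This is a bijection onto $\{1,\dots,m\}^N$ which at most doubles distances.
\end{proof}

\begin{theorem}[Characterization of mixing embeddings]\label{Characterization}
Let $N\ge2$ and let $G$ be a doubling tree or, more generally, a doubling graph without a $K_{2,t}$ minor for some $t$. Then $G$ has a mixing embedding in $\Z^N$ if and only if $D_N(G)<\infty$. In particular, if a tree has uniform growth of degree $d>1$, the least dimension in which it has a mixing embedding is $\lceil d\rceil$.
\end{theorem}
\begin{proof}
The condition is necessary by Proposition~\ref{Volume}. For the converse we may assume by Lemma~\ref{Layering} that $G$ is a tree. Its balls $B_G(o,r)$ are subtrees with volume constant at most $D_N(G)$. They inherit the doubling constant, because the nearest point map onto a subtree does not increase distances. By Theorem~\ref{FiniteTrees} they have injections with a common bound on the dilation. We translate these so that $o$ is mapped to $0$. Each node then has finitely many possible images, and a diagonal subsequence converges to a mixing embedding.
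\end{proof}

We record the consequence for random fields. Here $\alpha_T(k)$ is the supremum of the $\alpha$-mixing coefficients between sets of nodes at distance at least $k$, and $\alpha_{\Z^N}$ is defined in the same way with the maximum norm.

\begin{corollary}
Let $N\ge2$ and let $T$ be a doubling tree with $D_N(T)<\infty$. There is a constant $\Delta$ with the following property. For every real-valued random field $Z$ on $T$ and every subtree with $n$ nodes, the sum of $Z$ over the subtree equals the sum of a lattice field over $\{1,\dots,\lceil n^{1/N}\rceil\}^N$ which consists of the same variables and zeros and satisfies $\alpha_{\Z^N}(k)\le\alpha_T(\lceil k/\Delta\rceil)$.
\end{corollary}
\begin{proof}
Relabel the variables by Theorem~\ref{FiniteTrees}, with $\Delta$ the bound on the dilation, and put zeros on the unused sites. Occupied sites at distance at least $k$ come from nodes at distance at least $k/\Delta$.
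\end{proof}

Lattice inequalities for bounded, not necessarily stationary fields therefore apply on these trees, with a number of sites of the same order as the sample size.

\section{A series-parallel graph without a mixing embedding}\label{SP}

In this section we show that excluding $K_4$ instead of $K_{2,t}$ is not enough. The recursive construction and the use of approximate midpoints follow Laakso (2002) and Lang and Plaut (2001), who exclude bi-Lipschitz maps in this way. A mixing embedding may contract distances, so we add a further feature: at every stage a fixed proportion of all nodes lies near the midpoints. This forces too many nodes into a thin lens.

\begin{theorem}\label{Example}
For each $N\ge2$ there is an infinite doubling graph $G$ without a $K_4$ minor such that
\[
 |B_G(v,r)|\le\frac{C\,r^N}{(\log2r)^{(N+1)/2}}\qquad\text{for all nodes $v$ and all }r\ge1,
\]
and $G$ has no mixing embedding in $\Z^N$.
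\end{theorem}
\begin{proof}
Constants $C,c>0$ now depend only on $N$.

\emph{Construction.} All finite graphs below have two terminals. Let $p\in\{1,4^N\}$ and let $P_0$ consist of $p$ paths of length two in parallel. For $g\ge1$, attach a path of length $2^{g-1}$ to each terminal of $P_{g-1}$, and let $P_g$ consist of $2^N$ such graphs in parallel. The terminals of $P_g$ have distance $2^{g+1}$. The graph $P(h,p)$ is $P_h$ with a path of length $2^h$ attached to each terminal. Its terminals have degree one and distance $L=2^{h+2}$, and its number of edges is
\[
 e=2^{Nh}\Big(2p+\sum_{i=1}^{h+1}2^{i-N(i-1)}\Big)\in\big[2p\,2^{Nh},\ (2p+4)2^{Nh}\big].
\]
We call the edges in the copies of $P_0$ central and their inner nodes midpoints. At least a third of the edges are central. Moreover, $e/L^N\in[4^{-N},3/8]$ if $p=1$, and $e/L^N\in[2,3]$ if $p=4^N$.

Let $G_0$ be one edge. Let $G_j$ arise from $P(h_j,p_j)$ by replacing each edge with a copy of $G_{j-1}$, where $h_j=\lceil2\log_2(j+1)\rceil$. With $L_j=2^{h_j+2}$, the terminals of $G_j$ have distance $\ell_j=L_1\cdots L_j$, and each node lies on a shortest path between them. Put
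\[
 \delta_j:=|E(G_j)|/\ell_j^N,\qquad t_j:=(\log2\ell_j)^{-(N+1)/2}.
\]
We take $p_j=1$ if $\delta_{j-1}\ge t_{j-1}$, and $p_j=4^N$ otherwise. Since $t_j/t_{j-1}\to1$, the bounds on $e/L^N$ give $ct_j\le\delta_j\le Ct_j$. We identify $G_{j-1}$ with its copy at the first terminal of $G_j$ and let $G=\bigcup_jG_j$. Each $G_j$ is series-parallel, so $G$ has no $K_4$ minor. The degrees are bounded because the terminals of each $G_j$ have degree one.

\emph{Growth and doubling.} Let $\rho=2^g\ell_{j-1}$ with $0\le g\le h_j$. The graph $P(h_j,p_j)$ splits into copies of $P_g$ and paths of length $2^g$. This splits every copy of $G_j$, and hence $G$, into parts which meet only at their terminals. In each part the terminals have distance $\rho$ or $2\rho$, the diameter is at most $2\rho$, and there are at most $C\delta_{j-1}\rho^N$ edges. As the degrees are bounded, a ball of radius $16\rho$ meets at most $C$ parts.

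Consecutive values of $\rho$ differ by a factor of at most four. For $r\ge2$ the choice $\rho\in[r/8,r/2]$ proves the doubling property, and for $r<2$ it follows from the degree bound. The choice $\rho\in[r/4,r]$ proves the growth bound, because then $\log2r\le C\log2\ell_{j-1}$.

\emph{There is no embedding.} Suppose that $\Phi$ is an injection into $\Z^N$ under which all edges have Euclidean length $|\cdot|$ at most $\Delta$, where $\Delta\ge1$. Let $\tau_j$ be the supremum of $|\Phi(x)-\Phi(y)|/(\Delta\ell_j)$ over the terminal pairs $x,y$ of the copies of $G_j$. By the triangle inequality, $1\ge\tau_0\ge\tau_1\ge\dots\ge0$. Hence the numbers
\[
 \eta_j:=\tau_{j-1}-\tau_j+1/L_j\in(0,2]
\]
are summable.

Choose a copy of $G_j$ with $|\Phi(x)-\Phi(y)|\ge(\tau_{j-1}-\eta_j)\Delta\ell_j$. Put $r_0=|\Phi(x)-\Phi(y)|/2$ and $r_1=\tau_{j-1}\Delta\ell_j/2$. Each midpoint $z$ of the underlying graph $P(h_j,p_j)$ is joined to $x$ and to $y$ by $L_j/2$ copies of $G_{j-1}$. So $\Phi(z)$ lies within $r_1$ of both $\Phi(x)$ and $\Phi(y)$. Write $\Phi(z)-(\Phi(x)+\Phi(y))/2=u+u'$, with $u$ parallel and $u'$ orthogonal to $\Phi(y)-\Phi(x)$. Then $(r_0+|u|)^2+|u'|^2\le r_1^2$, which gives
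\[
 |u|\le r_1-r_0\le\eta_j\Delta\ell_j,\qquad |u'|^2\le2r_1(r_1-r_0)\le\eta_j\Delta^2\ell_j^2 .
\]
The copies of $G_{j-1}$ on the central edges contain at least $c\delta_j\ell_j^N$ nodes. Each of these is mapped within $\Delta\ell_{j-1}\le\eta_j\Delta\ell_j$ of the image of a midpoint. Their images therefore lie in a box with one side $C\eta_j\Delta\ell_j$ and $N-1$ sides $C\sqrt{\eta_j}\,\Delta\ell_j$. All sides are at least one, so the box contains at most $C\eta_j^{(N+1)/2}(\Delta\ell_j)^N$ lattice sites. Since $\Phi$ is injective,
\[
 \Delta^{2N/(N+1)}\,\eta_j\ge c\,\delta_j^{2/(N+1)}\ge\frac{c}{\log2\ell_j}\ge\frac{c}{j\log(j+1)} .
\]
This contradicts the summability of the $\eta_j$.
\end{proof}

\appendix
\section{Appendix}\label{App}

\begin{proposition}[Hall (1935), Gale (1957)]\label{Hall}
Consider a finite bipartite graph with sides $I$ and $J$, and write $\mathcal N(A)\subseteq J$ for the set of neighbors of $A\subseteq I$.
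\begin{enumerate}
\item If $|A|\le|\mathcal N(A)|$ for all $A\subseteq I$, then some matching covers $I$.
\item Let $\nu_i\ge0$ and $\kappa\ge0$ satisfy $\sum_{i\in A}\nu_i\le\kappa|\mathcal N(A)|$ for all $A\subseteq I$. Then there are weights $g(i,j)\ge0$ on the edges with $\sum_jg(i,j)=\nu_i$ for all $i$ and $\sum_ig(i,j)\le\kappa$ for all $j$.
\end{enumerate}
\end{proposition}

\end{document}
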